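# The Loss Landscapes of a Fréchet Mean Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can predict objects in a metric space by producing the weights of a Fréchet mean of fixed anchors. We determine which loss functions this last layer can create on the simplex of weights. If the observed output is an anchor, the loss has star-shaped sublevel sets in every metric space. If it is not, as happens when anchors are subsampled, nonpositive curvature gives almost no protection. Up to positive affine changes and uniform limits, the losses arising in Hadamard spaces are exactly the continuous functions that are convex on the edges of the simplex and lie below the affine interpolation of their vertex values. All of them occur for positive-definite matrices with the affine-invariant metric. With the Bures–Wasserstein metric, every continuous function occurs. We also locate the computational threshold for fitting the weights in the affine-invariant case. If all eigenvalues lie within a factor $\kappa$ of one another, a convex surrogate approximates the optimal loss within a factor $1+\log\kappa$. Achieving $O((1+\log\kappa)^{1-\epsilon})$ is NP-hard, and accurate minimization is NP-hard for every fixed $\kappa>1$.

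## 1. Introduction

Covariance matrices, probability distributions and trees are now common responses in regression. Their natural geometry is often nonlinear, but they can be averaged through the Fréchet mean. Zhou, Iao and Müller (2026) make this average the last layer of a neural network. In their method, end-to-end metric regression (E2M), the network sends an input to a probability vector $w$. The prediction is the weighted Fréchet mean $\mu(w)$ of stored outputs, called *anchors*. By default every training output is an anchor, and for large samples only a random subset is kept. For bounded Hadamard spaces, under smoothness assumptions, they show that training reaches an approximately stationary point.

The value of such a guarantee depends on the landscape. Some poor stationary points may come from the network, as in any deep model. We ask about those that come from the last layer:

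> Which functions of $w$ can occur as the loss $L(w)=d^2(\mu(w),y)$ at an observed output $y$, and how hard are they to minimize?

One might expect a reassuring answer. In Euclidean space $L$ is a convex quadratic. In a Hadamard space $\mu(w)$ is unique and Lipschitz in $w$, and $d^2(\cdot,y)$ is strongly convex. We show that the answer depends sharply on whether $y$ is an anchor.

The paper makes three contributions.

- We classify the landscapes of Hadamard spaces. Jensen's inequality and convexity along edges are the only constraints, and symmetric positive-definite (SPD) matrices with the affine-invariant metric realize every function that meets them. The Bures–Wasserstein (BW) metric imposes no constraint.
- We show that omitting a single training output from the anchors can trap gradient flow near the largest possible value of the E2M objective. This can happen for almost all initial weights, whatever the architecture and for any prescribed entropy penalty.
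- We prove that fitting the weights of an affine-invariant mean is NP-hard, even for nearly identical matrices. A convex surrogate achieves an approximation factor of order $\log\kappa$, and the exponent of $\log\kappa$ cannot be lowered unless P = NP.

## 2. Related Work

Three lines of research bear on the question.

**Networks with a Fréchet mean output.** Zhou, Iao and Müller (2026) note that the inner minimization generally makes their objective nonconvex, and they list SPD matrices among the convex special cases. As a statement about the weights, this holds for the flat SPD metrics, but we show that it fails for both curved metrics in their list. FréchetFlow (Zhou, Cui and Müller, 2026) uses the same layer as a decoder, with error bounds that leave the error in choosing the weights as a separate term. Matabuena, Luo and Madrid Padilla (2026) obtain statistical guarantees for another anchor-based architecture.

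**Barycentric coordinates.** Minimizing $L$ means projecting $y$ onto the set of weighted means. This problem appears in tree space (Nye et al., 2017), on manifolds (Pennec, 2018) and in Wasserstein space (Bonneel, Peyré and Cuturi, 2016). Convex substitutes built in the tangent space at $y$ are used by Ho, Xie and Vemuri (2013) and Werenski et al. (2022). Gozlan, Malamut and Ohta (2026) show that the loss becomes convex if the Fréchet mean is replaced by the larger set of convex means. Altschuler and Boix-Adserà (2022) prove that computing a Wasserstein barycenter is NP-hard. In our setting the mean is easy to compute and the difficulty lies in choosing its weights. We know of no earlier classification of these losses or approximation threshold for this problem.

**Landscapes and surrogate losses.** Auer, Herbster and Warmuth (1996) show that a single neuron can have many local minima unless the loss matches its transfer function. Czarnecki et al. (2019) find arbitrary patterns on low-dimensional slices of the loss of a large network. Our classification concerns the whole weight simplex, with the number of weights fixed. The surrogate we use is the generalized perceptron loss of LeCun et al. (2006). Its convexity and a quadratic lower bound are established by Blondel et al. (2022). What we add is its near-optimality among all efficient algorithms.

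## 3. Preliminaries

Fix $k\ge2$. Let $\Delta$ be the probability simplex in $\mathbb R^k$, with vertices $e_1,\dots,e_k$. Its *edges* are the segments $[e_i,e_j]$. For anchors $A_1,\dots,A_k$ in a metric space $(\Omega,d)$, put
$$F_w(x)=\sum_{i=1}^k w_i\,d^2(x,A_i),\qquad \mu(w)=\operatorname*{arg\,min}_{x\in\Omega}F_w(x).$$

A Hadamard space is a complete CAT(0) space. We use the following facts from Sturm (2003). The metric is jointly convex along geodesics. The mean is unique, is continuous in $w$, and lies in every closed convex set containing the anchors. Along an edge it traverses a geodesic at constant speed. For every $x$ and every continuous convex $\phi$,
$$F_w(x)-F_w(\mu(w))\ge d^2(x,\mu(w)),\qquad \phi(\mu(w))\le\sum_i w_i\phi(A_i).\tag{1}$$
These are the variance inequality and Jensen's inequality.

**Example 1 (Flat spaces).** Univariate distributions with the Wasserstein metric are isometric to a convex subset of a Hilbert space. So are graph Laplacians with the Frobenius metric, and SPD matrices with the Frobenius, power or Log-Cholesky metric. In these spaces $L$ is a convex quadratic.

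**Example 2 (Affine-invariant metric).** The $l\times l$ SPD matrices form a Hadamard manifold under $d(X,A)=\|\log(X^{-1/2}AX^{-1/2})\|_F$. The mean is the unique solution $X$ of
$$\sum_i w_i\log(X^{-1/2}A_iX^{-1/2})=0.\tag{2}$$
The matrices with spectrum in a given compact interval form a closed geodesically convex set (Bhatia, 2007). The Hessian of $\frac12d^2(\cdot,A)$ at $X$ has eigenvalues
$$t\coth t,\qquad t=\tfrac12\log(\lambda_i/\lambda_j),\tag{3}$$
where the $\lambda_i$ are the eigenvalues of $X^{-1}A$ and the value at $t=0$ is $1$ (Bini and Iannazzo, 2013; Yuan et al., 2020).

**Example 3 (BW metric).** Here $d^2(X,A)=\operatorname{tr}X+\operatorname{tr}A-2\operatorname{tr}(A^{1/2}XA^{1/2})^{1/2}$, which extends continuously to semidefinite matrices. This space is not Hadamard. For SPD anchors, $F_w$ nevertheless has a unique minimizer among semidefinite matrices, and it is positive definite (Agueh and Carlier, 2011, Theorem 6.1).

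## 4. Methodology

### 4.1 Landscapes

Given data $(X_i,Y_i)_{i=1}^n$ and a network $w_\theta$ with softmax output, E2M minimizes
$$\mathcal L_n=\frac1n\sum_{i=1}^n\Big\{d^2\big(\mu(w^{(i)}),Y_i\big)+\lambda H(w^{(i)})\Big\},\qquad w^{(i)}=w_\theta(X_i),\tag{4}$$
where $H$ is a bounded entropy penalty and $\lambda\in\mathbb R$. Each data term is a function $L(w)=d^2(\mu(w),y)$, and we call $y$ its *target*. Multiplying a loss by a positive number or adding a constant changes neither its local minima nor its descent paths. We therefore compare losses up to these operations.

**Definition 1 (Landscape).** A continuous function $f:\Delta\to\mathbb R$ is a *landscape* of a family of metric spaces if, for every $\epsilon>0$, some member of the family contains $k$ anchors and a target for which
$$\sup_{w\in\Delta}|\alpha L(w)+\beta-f(w)|<\epsilon$$
with some $\alpha>0$ and $\beta\in\mathbb R$.

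For an SPD metric, the family consists of all matrix sizes.

### 4.2 Fitting the Weights

Consider rational SPD anchors and a rational target under the affine-invariant metric. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue among all these matrices. An algorithm has *factor* $\gamma$ if, given also a rational $\eta>0$, it returns $w\in\Delta$ with
$$L(w)\le\gamma\min_\Delta L+\eta.$$
It is *efficient* if its running time is polynomial in the input length and $1/\eta$. This is the simplest training problem, with one observation and no hidden layers.

We compare direct minimization of $L$ with minimization of the surrogate
$$S(w)=F_w(y)-\min_xF_w(x).\tag{5}$$
As a supremum of linear functions of $w$, it is convex. A subgradient has coordinates $d^2(y,A_i)-d^2(\mu(w),A_i)$, so no derivative of $\mu$ is needed.

## 5. Theory

We first treat targets that are anchors, then classify the landscapes for general targets, and finally turn to complexity. The proofs are in Appendix B.

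The first statement is an instance of the usual exchange argument for regularization paths.

**Proposition 2.** *Suppose that all weighted means of the anchors exist, and choose any one where there are several. For $w,p\in\Delta$, the function $t\mapsto F_p\big(\mu((1-t)w+tp)\big)$ is nonincreasing on $[0,1]$. In particular, if $y=A_i$, every nonempty sublevel set of $L$ is star-shaped about $e_i$. On a Hadamard manifold, every stationary point of $F_p\circ\mu$ on $\Delta$ is a global minimizer.*

This covers every data term in (4) when all training outputs are anchors. For other targets, we build losses from matrix entries. Let $\mathcal B$ be the set of functions
$$w\mapsto\log\big(v^\top\mu(w)v\big),$$
where $\mu$ is the affine-invariant mean of $k$ anchors of any size and $v\ne0$. Let $\mathcal C$ be the uniform closure of $\{g/N:g\in\mathcal B,\ N=1,2,\dots\}$.

**Lemma 3.** *The set $\mathcal C$ is a convex cone that contains the affine functions and is closed under finite maxima. Each member is a landscape of the affine-invariant metric. In Definition 1 one can also arrange that $\alpha(1+D^2)<\epsilon$, where $D$ is the diameter of the anchor set.*

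Affine functions and maxima produce only convex functions. Curvature enters through the next lemma.

**Lemma 4.** *For every $a\in\mathbb R^k$ there is $h_a\in\mathcal C$ with $h_a\le0$ such that:*

*(i) $h_a(w)=0$ if $a^\top w\le0$;*

*(ii) $h_a(w)<0$ if $a^\top w>0$ and at least two of the numbers $a_jw_j$ are positive.*

These functions suffice for a complete classification.

**Theorem 5.** *For a continuous function $f:\Delta\to\mathbb R$, the following are equivalent.*

*(a) $f$ is a landscape of the family of all Hadamard spaces.*

*(b) $f$ is a landscape of SPD matrices with the affine-invariant metric.*

*(c) $f$ is convex on every edge, and $f(w)\le\sum_iw_if(e_i)$ for all $w\in\Delta$.*

*Every such $f$ belongs to $\mathcal C$.*

For $k=2$, condition (c) is convexity. For $k\ge3$, it admits every nonpositive continuous function that vanishes on the edges. Three anchors can therefore produce arbitrarily many local minima at different levels. The consequence for training is as follows.

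**Corollary 6.** *Let $n>k\ge3$, $\lambda\in\mathbb R$ and $0<\epsilon<1$. Let $B$ be a nonempty compact subset of the relative interior of $\Delta$. There are SPD matrices $A_1,\dots,A_k,y$ with the following property under the affine-invariant metric. Take arbitrary inputs, with outputs $Y_i=A_i$ for $i\le k$ and $Y_i=y$ for $i>k$. Normalize (4) by an increasing affine map so that its range over $(w^{(1)},\dots,w^{(n)})\in\Delta^n$ is $[0,1]$. Then:*

*(i) a network with constant output attains a value at most $\epsilon$;*

*(ii) on every continuous training path that starts with all $w^{(i)}\in B$ and along which the objective does not increase, the value stays at least $1-\epsilon$.*

The set $B$ may cover all but an arbitrarily small fraction of the simplex, and one may take $n=k+1$.

Outside the Hadamard class, even the two constraints in (c) can disappear.

**Theorem 7.** *Every continuous function on $\Delta$ is a landscape of SPD matrices with the BW metric.*

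**Remark 8.** The construction for Theorem 5 uses large, badly conditioned matrices and a distant target, so $L$ varies little relative to its size. The results below show that fitting is also hard when all matrices are close together, and when the optimal loss is nearly zero.

We now turn to complexity. Write
$$\zeta=\zeta(\kappa)=(\log\kappa)\coth(\log\kappa),\qquad \max\{1,\log\kappa\}\le\zeta\le1+\log\kappa.$$
The upper bound follows from standard convexity estimates.

**Proposition 9.** *Under the affine-invariant metric, $L\le S\le\zeta L$ on $\Delta$. Minimizing $S$ gives an efficient algorithm with factor $\zeta$.*

The lower bound rests on three $2\times2$ matrices. For an integer $N\ge100$, put $c=1/N$, $K=2^{N^2}$ and
$$U=\begin{pmatrix}1&0\\0&K^2\end{pmatrix},\qquad V_0=\begin{pmatrix}1&0\\0&K^{-2}\end{pmatrix},\qquad V_1=\begin{pmatrix}1&c\\c&c^2+K^{-2}\end{pmatrix}.\tag{6}$$
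Either $V_0$ or $V_1$ can balance $U$ near the identity, but a mixture of the two cannot.

**Lemma 10.** *Let $E$ be the distance from $I$ to the mean of $U,V_0,V_1,I$ with weights $u,p_0,p_1,1-u-p_0-p_1$.*

*(i) If $u=p_0+p_1$ and $p_0p_1=0$, then $E\le2/N$.*

*(ii) For all weights, $|u-p_0-p_1|\le E$ and $\min\{p_0,p_1\}\le5E+6/N$.*

Each such block encodes a Boolean variable, which leads to our second main result.

**Theorem 11.** *The following hold under the affine-invariant metric, even for block-diagonal matrices with blocks of size at most two.*

*(i) Unless P = NP, no efficient algorithm has factor $O(\zeta^{1-\epsilon})$, for any fixed $0<\epsilon<1$.*

*(ii) Under the Exponential Time Hypothesis, no efficient algorithm has factor $O\big(\zeta/\log^4(1+\zeta)\big)$.*

*(iii) Unless P = NP, no efficient algorithm has factor $1$ on the instances with $\kappa\le\kappa_0$, for any fixed $\kappa_0>1$.*

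## 6. An Explicit Example

Spurious local minima already occur for three $2\times2$ anchors and a target that can be fitted exactly. Take the anchors (6), with weights $(u,p_0,p_1)$, and let $y=I$. Then
$$L(\tfrac12,\tfrac12,0)=0,\qquad L(\tfrac12,0,\tfrac12)\le4/N^2\le1/2500.$$

On the segment $p_0=p_1=p$, Lemma 10(ii) gives $|1-4p|\le E$ and $p\le5E+0.06$. Hence $1/4\le5.25E+0.06$, so $L=E^2>1/900$ there. The minimum of $L$ over $\{p_1\ge p_0\}$ is therefore attained where $p_1>p_0$, and it is a local minimum on $\Delta$. Its value is positive. Indeed, $\log V_1$ is not diagonal, so (2) fails at $X=I$ whenever $p_1>0$.

The example also shows, without any complexity assumption, that the comparison in Proposition 9 is sharp up to an absolute constant. Suppose that $\widetilde S$ is convex and $L\le\widetilde S\le\gamma L$. Convexity between the two points above gives
$$\frac1{900}\le\widetilde S(\tfrac12,\tfrac14,\tfrac14)\le\frac{4\gamma}{N^2}.$$
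All eigenvalues in (6) lie in $[K^{-2}/2,K^2]$, because $V_1$ has determinant $K^{-2}$ and trace at most $2$. Thus $K^4\le\kappa\le2K^4$ and
$$N^2\le\zeta\le3N^2.\tag{7}$$
It follows that $\gamma\ge\zeta/10800$.

## 7. Discussion

The Hadamard condition makes a Fréchet mean layer well defined and stable, but it says very little about the shape of the loss. What protects the data terms of the default E2M model is that each target is an anchor. Subsampling removes this protection in curved spaces. In the flat spaces of Example 1, which include those used in the subsampling experiments of Zhou, Iao and Müller (2026), the loss remains convex in the weights.

The surrogate (5) is a natural alternative in the affine-invariant case. The inequality $L\le S\le\zeta L$ can be summed over observations, with $\kappa$ taken over all anchors and outputs. Within any class of networks, a minimizer of the summed surrogate then has squared-distance loss within a factor $\zeta$ of the best in the class. The nonconvexity of the network itself remains.

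Our negative results are worst-case statements, and we report no experiments. We do not know how often traps occur with randomly sampled anchors, or how large the matrices must be to approximate a given landscape. The best approximation factor for a fixed moderate $\kappa$, and the corresponding threshold for the BW metric, are also open.

## Appendix A. Hyperbolic Coordinates for $2\times2$ Matrices

For points $z=(x,r)$ and $z'=(x',r')$ in the upper half-plane, the hyperbolic distance $\rho$ satisfies
$$\cosh\rho(z,z')=\frac{(x-x')^2+r^2+r'^2}{2rr'}.\tag{8}$$
Define
$$M(x,r)=\begin{pmatrix}1&x\\x&x^2+r^2\end{pmatrix},\qquad P(z)=\frac1rM(x,r).$$
Every $2\times2$ SPD matrix is uniquely of the form $e^sP(z)$. The matrix $P(z)^{-1}P(z')$ has determinant $1$ and trace $2\cosh\rho$, so its eigenvalues are $e^{\pm\rho}$. The affine-invariant distance is therefore
$$d^2\big(e^sP(z),e^{s'}P(z')\big)=2(s-s')^2+2\rho^2(z,z').\tag{9}$$
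A weighted mean is obtained by averaging the coordinates $s$ and taking the hyperbolic mean of the coordinates $z$. The matrix $M(x,r)$ has $s=\log r$. The identity has $s=0$ and $z=o:=(0,1)$.

Vertical lines are geodesics with arclength $\log r$, and $\rho((x,r),(x',r))\le|x-x'|/r$. A point within distance $\delta$ of $o$ has $|x|\le\sinh\delta$ and $|\log r|\le\delta$. With $\xi=x-x'$ and $q=r^2-r'^2-\xi^2$, differentiating (8) at $z\ne z'$ gives
$$\partial_x\rho=\frac{\xi}{rr'\sinh\rho},\qquad r\,\partial_r\rho=\frac{q}{\sqrt{q^2+4\xi^2r^2}}.\tag{10}$$
Here we used $q^2+4\xi^2r^2=(\xi^2+r^2+r'^2)^2-4r^2r'^2$.

## Appendix B. Proofs

### B.1 Proof of Proposition 2

Let $x_t=\mu((1-t)w+tp)$ and $s<t$. Put $a=F_w(x_t)-F_w(x_s)$ and $b=F_p(x_t)-F_p(x_s)$. Optimality of $x_s$ and $x_t$ gives
$$(1-s)a+sb\ge0,\qquad(1-t)a+tb\le0.$$
Multiply the first inequality by $1-t$ and the second by $1-s$, and subtract. The result is $(t-s)b\le0$, which is the claimed monotonicity. If $y=A_i$, then $L=F_{e_i}\circ\mu$.

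On a Hadamard manifold the Hessian of $F_w$ is positive definite, so $\mu$ is smooth by the implicit function theorem. Differentiating $(1-t)\nabla F_w(x_t)+t\nabla F_p(x_t)=0$ gives
$$\frac{d}{dt}\Big|_{t=0}F_p(x_t)=-\big\langle\nabla F_p,(\operatorname{Hess}F_w)^{-1}\nabla F_p\big\rangle_{x_0}.$$
At a stationary point this derivative is nonnegative. Hence $\nabla F_p(x_0)=0$, and $x_0$ minimizes $F_p$. ∎

### B.2 Proof of Lemma 3

The scalar anchors $e^{a_i}$ show that $a^\top w\in\mathcal B$. Every affine function on $\Delta$ has this form.

Suppose that $g,g'\in\mathcal B$ come from $(A_i,v)$ and $(A_i',v')$, with means $\mu$ and $\mu'$. By (2), the anchors $A_i\oplus A_i'$ have mean $\mu\oplus\mu'$. Since $\log(X\otimes X')=\log X\otimes I+I\otimes\log X'$, the anchors $A_i\otimes A_i'$ have mean $\mu\otimes\mu'$; compare Bhatia and Karandikar (2012). The vectors $v\otimes v'$ and $v\oplus v'$ then give
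$$g+g'\in\mathcal B,\qquad\log(e^g+e^{g'})\in\mathcal B.$$
The first property lets us put fractions $g/N$ over a common denominator, and it shows that $\mathcal C$ is a convex cone. As $j\to\infty$,
$$\frac1{Nj}\log(e^{jg}+e^{jg'})\longrightarrow\max\{g/N,\,g'/N\}$$
uniformly. Hence $\mathcal C$ is closed under finite maxima.

It remains to realize $g/N$ as a landscape. This is the standard computation of a Busemann function (Bridson and Haefliger, 1999, Chapter II.10). Changing $g$ by a constant, assume $|v|=1$. Take the target $y_T=\exp(-Tvv^\top)$ and write $X=\mu(w)$. The eigenvalues of $y_T^{-1}X$ are those of
$$X+(e^T-1)X^{1/2}vv^\top X^{1/2}.$$
By Weyl's inequalities, the largest is $e^Tv^\top Xv+O(1)$, and the others lie between the extreme eigenvalues of $X$. Since $\mu(\Delta)$ is compact,
$$d^2(\mu(w),y_T)=T^2+2Tg(w)+O(1)$$
uniformly in $w$ as $T\to\infty$. Take $\alpha=1/(2TN)$ and $\beta=-\alpha T^2$. The anchors do not depend on $T$, so $\alpha(1+D^2)\to0$. The conclusion passes to uniform limits. ∎

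### B.3 Proof of Lemma 4

We use the familiar degeneration of the hyperbolic plane to a tree, and the explicit form of means on a star-shaped tree (compare Hotz et al., 2013).

*A mean on a tree.* Let $\mathcal T$ consist of $k$ copies of $\mathbb R$ glued along $(-\infty,0]$. Write $(i,t)$ for the point $t$ of copy $i$, and call $t$ its depth. Then
$$d_{\mathcal T}\big((i,t),(j,s)\big)=\begin{cases}t+s-2\min\{t,s\},&i=j,\\ t+s-2\min\{t,s,0\},&i\ne j.\end{cases}$$
Let $G_w$ be the weighted sum of squared distances to the points $(j,a_j)$. Let $\nu(w)$ be its minimizer and $\psi(w)$ the depth of $\nu(w)$. Expanding squares,
$$G_w(j,t)-G_w(j,0)=\begin{cases}t^2-2t\,a^\top w,&t\le0,\\ t^2-2t\,s_j,&t\ge0,\end{cases}$$
where
$$s_j=a^\top w-2\sum_{i\ne j}\max\{a_iw_i,0\}\le a^\top w.$$
If $a^\top w\le0$, then $\psi(w)=a^\top w$. If $a^\top w>0$, then $\psi(w)=\max\{0,s_1,\dots,s_k\}\le a^\top w$, with strict inequality when two of the $a_jw_j$ are positive. So $h_a(w)=\psi(w)-a^\top w$ has the required signs. It remains to show that $\psi\in\mathcal C$.

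*Approximation by matrices.* For a positive integer $R$, put $z_j=(j,e^{-Ra_j})$. For $z=(x,e^{-Rt})$, formula (8) gives
$$\rho(z,z_j)=R(t+a_j)+2\log\max\{|x-j|,e^{-Rt},e^{-Ra_j}\}+O(1),$$
with an absolute error bound. Define $\pi(z)=(i,t)$, where $i\in\{1,\dots,k\}$ is nearest to $x$. Since $|x-j|\ge1/2$ for $j\ne i$,
$$\rho(z,z_j)\ge R\,d_{\mathcal T}\big(\pi(z),(j,a_j)\big)-C\quad\text{for all }j,$$
where $C$ depends only on $k$. When $x=i$, the reverse inequality holds with $+C$ in place of $-C$.

Let $z_R(w)$ be the hyperbolic mean of the $z_j$. Compare it with the point $(i,e^{-Rt})$, where $\nu(w)=(i,t)$. Minkowski's inequality and the two distance bounds give
$$G_w\big(\pi(z_R(w))\big)^{1/2}\le G_w(\nu(w))^{1/2}+2C/R.$$
By the variance inequality in $\mathcal T$, the point $\pi(z_R(w))$ tends to $\nu(w)$ uniformly in $w$. Its depth is $R^{-1}\log P(z_R(w))_{11}$. By (9), $P(z_R(w))$ is the mean of the matrices $P(z_j)$, so this depth belongs to $\mathcal C$. Depth is $1$-Lipschitz, and hence $\psi\in\mathcal C$. ∎

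### B.4 Proof of Theorem 5

Clearly (b) implies (a). In a Hadamard space $d^2(\cdot,y)$ is convex and $\mu$ maps edges to constant-speed geodesics. Together with (1), this shows that $L$ satisfies (c). Condition (c) survives increasing affine changes and uniform limits, so (a) implies (c).

Assume (c). By Lemma 3 it suffices to prove $f\in\mathcal C$. Subtracting an affine function, we may suppose that $f(e_i)=0$ for all $i$ and $f\le0$. We use the lattice argument behind the Stone–Weierstrass theorem; see Choquet and Deny (1957) for its one-sided form.

Fix $\epsilon>0$ and $w^0\in\Delta$. We shall find an affine function $\varphi$ and $h\in\mathcal C$ such that
$$\varphi(w^0)>f(w^0)-2\epsilon,\qquad h\le0,\qquad h(w^0)=0,\qquad h<0\ \text{ on }Z:=\{f\le\varphi\}.\tag{11}$$

*Case 1: $w^0$ lies on an edge $[e_i,e_j]$.* A continuous convex function on a segment is the supremum of its strict affine minorants. Choose one with $\varphi(w^0)>f(w^0)-2\epsilon$, and extend it affinely to $\Delta$. Then $Z$ misses the edge, and $h(w)=w_i+w_j-1$ satisfies (11).

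*Case 2: $w^0$ has at least three positive coordinates.* Let $\varphi$ be the negative constant $f(w^0)-\epsilon$. Then $Z$ contains neither $w^0$ nor a vertex. For each $w\in Z$ there are distinct indices $i,j,j'$ with
$$w_i<w_i^0,\qquad w_j>w_j^0,\qquad w_{j'}>0.$$
To see this, first choose $j$. If some $i$ has $w_i=0<w_i^0$, take that $i$; then $j'$ exists because $w$ is not a vertex. Otherwise $w$ has at least three positive coordinates, and any $i$ with $w_i<w_i^0$ leaves a choice for $j'$.

For $\delta>0$, put
$$a=w_i^0(e_j+\delta e_{j'})-(w_j^0+\delta w_{j'}^0)e_i.$$
Then $a^\top w^0=0$, and both $a_jw_j$ and $a_{j'}w_{j'}$ are positive. Since $w_i^0w_j>w_j^0w_i$, we have $a^\top w>0$ for small $\delta$. Lemma 4 gives $h_a(w^0)=0$ and $h_a(w)<0$. Finitely many of the open sets $\{h_a<0\}$ cover the compact set $Z$. The sum $h$ of the corresponding functions satisfies (11).

In either case, $g=\varphi+th$ belongs to $\mathcal C$ for $t\ge0$. For large $t$ we have $g\le f$ on $Z$ by compactness, and $g\le\varphi<f$ off $Z$. Also $g>f-2\epsilon$ near $w^0$. Cover $\Delta$ by finitely many such neighborhoods. The maximum of the corresponding functions $g$ belongs to $\mathcal C$ and lies between $f-2\epsilon$ and $f$. Since $\mathcal C$ is closed, $f\in\mathcal C$. ∎

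### B.5 Proof of Corollary 6

Let $r(w)=\min_iw_i$, and choose $r_0>0$ with $r\ge3r_0$ on $B$. Let $\varphi$ interpolate linearly the values $0,-1,0,-\epsilon/4$ at $0,r_0,2r_0,3r_0$ and be constant thereafter. Since $k\ge3$, the function $f=\varphi\circ r$ vanishes on the edges. It is nonpositive, so $f\in\mathcal C$ by Theorem 5.

Fix $0<\delta<\epsilon/(8n)$. The first $k$ data terms in (4) are at most $D^2$, and $H$ is bounded. By Lemma 3, we can choose the matrices so that an increasing affine function $\widetilde{\mathcal L}$ of $\mathcal L_n$ is uniformly within $\delta$ of
$$\bar f=\frac1{n-k}\sum_{i>k}f(w^{(i)}).$$
The minimum and maximum of $\widetilde{\mathcal L}$ are within $\delta$ of $-1$ and $0$. A constant output $w$ with $r(w)=r_0$ has $\bar f=-1$. Its normalized value is at most $2\delta/(1-2\delta)\le\epsilon$, which proves (i).

At the start of a path as in (ii), $\bar f=-\epsilon/4$. If $r(w^{(i)})$ reached $2r_0$ for some $i>k$, then at the first such time
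$$\bar f\ge-\frac\epsilon4+\frac{\epsilon}{4(n-k)}>-\frac\epsilon4+2\delta.$$
This is impossible because $\widetilde{\mathcal L}$ does not increase. Hence $\bar f\ge-\epsilon/4$ throughout. The normalized value is then at least $1-(\epsilon/4+2\delta)/(1-2\delta)\ge1-\epsilon$. ∎

### B.6 Proof of Theorem 7

Conjugation by $\operatorname{diag}(I,-I)$ is a BW isometry. By uniqueness, block-diagonal anchors have a block-diagonal mean. Squared distances add over blocks, so a sum of losses is a loss. Approximating coefficients by rationals and repeating blocks, we see that the BW landscapes form a closed convex cone $\mathcal W$ containing the constants.

Fix $a\in\mathbb R^k$ and $b>\max_i|a_i|$. Put $x_i=(a_i,b)^\top$, so that $x_i^\top x_j>0$ for all $i,j$. Consider first the semidefinite anchors $x_ix_i^\top$. For a $2\times2$ matrix $B$,
$$d^2(BB^\top,x_ix_i^\top)=\min_{|u_i|=1}\|B-x_iu_i^\top\|_F^2.$$
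With $Q=\sum_iw_ix_iu_i^\top$,
$$\sum_iw_i\|B-x_iu_i^\top\|_F^2=\|B-Q\|_F^2+\sum_iw_i|x_i|^2-\sum_{i,j}w_iw_j(x_i^\top x_j)(u_i^\top u_j).$$
This is minimal exactly when $B=Q$ and the $u_i$ with $w_i>0$ coincide. The unique mean is therefore $x(w)x(w)^\top$, where $x(w)=(a^\top w,b)^\top$. For the target $\operatorname{diag}(T^2,0)$ with $T\ge0$, the loss is
$$(a^\top w)^2+b^2+T^2-2T|a^\top w|.\tag{12}$$

Now add $\delta I$ to the anchors and the target, and let $\delta\to0$. The means stay bounded. Along any sequence of weights tending to $w$, each limit point of the means minimizes the limiting function $F_w$, and so equals $x(w)x(w)^\top$. By compactness of $\Delta$ the convergence is uniform. Thus (12) belongs to $\mathcal W$.

Taking $T=0$ gives $(a^\top w)^2\in\mathcal W$. Subtracting constants, dividing by $2T$ and letting $T\to\infty$ gives $-|a^\top w|\in\mathcal W$. Since the weights sum to one, $-|a^\top w-t|\in\mathcal W$ for every real $t$. Values of $t$ outside the range of $a^\top w$ give all affine functions.

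By piecewise linear approximation, $\mathcal W$ now contains every continuous concave function of $a^\top w$. On a compact interval, a smooth function is the sum of a concave function and a nonnegative multiple of $t^2$. Hence $\pm\exp(a^\top w)\in\mathcal W$. These exponentials span a dense subspace of $C(\Delta)$ by the Stone–Weierstrass theorem. ∎

### B.7 Proof of Proposition 9

The inequality $L\le S$ is the variance inequality. Let $J$ be the smallest interval containing the spectra of the anchors and the target. Every point $X$ of the geodesic from $\mu(w)$ to $y$ has spectrum in $J$. The eigenvalues of $X^{-1}A_i$ then lie in $[1/\kappa,\kappa]$, so (3) bounds the Hessian of $F_w$ by $2\zeta$ along this geodesic. The gradient of $F_w$ vanishes at $\mu(w)$, and Taylor's formula gives $S\le\zeta L$. Consequently, $S(w)\le\min S+\eta$ implies $L(w)\le\zeta\min L+\eta$.

The coordinates of the subgradient in Section 4.2 are bounded by $l\log^2\kappa$, and $\log\kappa$ is polynomially bounded in the input length. The projected subgradient method therefore reaches error $\eta/2$ in polynomially many steps. Errors of at most $\eta/4$ in each subgradient coordinate add at most $\eta/2$ to its error bound. It thus suffices to compute each mean to inverse-polynomial accuracy. This is a geodesically strongly convex problem with polynomially bounded condition number, which Riemannian gradient descent solves in polynomial time (Zhang and Sra, 2016). ∎

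### B.8 Proof of Lemma 10

Put $R=\log K$, so that $Rc^2=\log2$. The matrices $U,V_0,V_1$ are $M(0,K)$, $M(0,1/K)$ and $M(c,1/K)$. Write the mean as $e^sP(z)$, with $z=(x,r)$, and let $\delta=\rho(z,o)$. By (9),
$$s=R(u-p_0-p_1),\qquad E=\sqrt{2s^2+2\delta^2}\ge|s|+\delta.\tag{13}$$

(i) By Proposition 2, moving weight proportionally to $I$ does not increase $E$. We may therefore assume $u=1/2$. Then $s=0$, and $z$ is the midpoint of $(0,K)$ and $(x',1/K)$ for some $x'\in\{0,c\}$. The midpoint of $(x',K)$ and $(x',1/K)$ is $(x',1)$. Convexity of the metric gives
$$\delta\le\tfrac12\rho\big((0,K),(x',K)\big)+\rho\big((x',1),o\big)\le\frac c{2K}+c.$$
Hence $E=\sqrt2\,\delta\le2c$.

(ii) The first bound follows from (13) and $R\ge1$. The second is trivial if $E>1/10$, because $\min\{p_0,p_1\}\le1/2$. Suppose that $E\le1/10$. Then $|x|\le0.11$ and $0.9\le r\le1.11$.

For each of $U,V_0,V_1$, let $\sigma=r\,\partial_r\rho\in[-1,1]$ be the vertical derivative of the distance from $z$ to that anchor. By (10),
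$$1-\sigma^2=\frac{4\xi^2r^2}{q^2+4\xi^2r^2}.$$
For $V_0$ and $V_1$ we have $\xi^2+r'^2\le0.02$, so the denominator is at most $(r^2+0.02)^2\le2r^2$. Therefore
$$1-\sigma\ge\tfrac12(1-\sigma^2)\ge\xi^2.$$
For $U$ we have $q\le-K^2/2$, so $\sigma<0$ and
$$1+\sigma\le1-\sigma^2\le16x^2r^2K^{-4}\le K^{-4}.$$

The distances from $z$ to these three anchors differ from $R$ by at most $\delta+c$. In the stationarity equation $\sum_iw_i\rho_i\sigma_i=0$, the anchor $I$ contributes at most $\delta$ times its weight. It follows that
$$0\le R\Big\{u(-1+K^{-4})+p_0(1-x^2)+p_1\big(1-(x-c)^2\big)\Big\}+\delta+c.$$
Now use $x^2+(x-c)^2\ge c^2/2$, the bound $RK^{-4}\le c$, and (13). We obtain
$$\frac{\log2}{2}\min\{p_0,p_1\}\le|s|+\delta+2c\le E+2c.$$
Thus $\min\{p_0,p_1\}\le3E+6c$. ∎

### B.9 Proof of Theorem 11

We reduce from positive one-in-three satisfiability. An instance has $m$ Boolean variables and a list of clauses, each a set of three variables. The question is whether some assignment makes exactly one variable true in every clause. This problem is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). Under the Exponential Time Hypothesis it has no $2^{o(m)}$-time algorithm (Impagliazzo, Paturi and Zane, 2001; Jonsson et al., 2017).

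In each part, we show that the assumed algorithm finds a satisfying assignment whenever one exists. This decides the problem, because assignments can be checked.

*Linear constraints and rounding.* Among the weights will be $p_{j0}$ and $p_{j1}$ for each variable $j$. Consider the forms
$$2m(p_{j0}+p_{j1})-1\quad\text{for each variable }j,\qquad 2m\sum_{j\in Q}p_{j1}-1\quad\text{for each clause }Q.\tag{14}$$
Let $\Lambda(w)$ be their largest absolute value. On $\Delta$, each form equals $b^\top w$ with $b_i\in\{-1,2m-1\}$. Given a rational $\omega>1$, we encode it by a scalar block in which anchor $i$ equals $\omega^{b_i}$ and the target equals $1$. This block adds $(\log\omega)^2(b^\top w)^2$ to $L$.

Suppose that
$$\Lambda(w)\le\tfrac1{20},\qquad 2m\min\{p_{j0},p_{j1}\}\le\tfrac14\quad\text{for all }j.\tag{15}$$
Then each $2mp_{j1}$ is within $0.3$ of $0$ or $1$. After rounding, each clause sum is an integer within $0.95$ of $1$. So (15) yields a satisfying assignment.

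*Parts (i) and (ii).* Let $N\ge100m$. Use three anchors for each variable $j$, with weights $u_j,p_{j0},p_{j1}$. In the $j$th $2\times2$ block, these anchors equal $U,V_0,V_1$, and all other anchors equal $I$. Add the scalar blocks with $\omega=2$, and take the identity as target. The scalar entries lie in $[1/2,K^2]$, so (7) still holds. The instance has size polynomial in $m$ and $N$.

Given a satisfying assignment $(\sigma_j)$, put $u_j=p_{j\sigma_j}=1/(2m)$ and set the other weights to zero. All forms (14) vanish, and Lemma 10(i) gives
$$\min L\le4m/N^2.$$
Conversely, suppose that $L(w)\le(100m)^{-2}$. Then $\Lambda(w)\le1/20$, and Lemma 10(ii) gives
$$2m\min\{p_{j0},p_{j1}\}\le0.1+12m/N\le0.22.$$
Hence (15) holds. Taking $\eta=\frac12(100m)^{-2}$, it suffices that the algorithm's factor satisfy
$$4m\gamma/N^2\le\tfrac12(100m)^{-2}.\tag{16}$$

If $\gamma=O(\zeta^{1-\epsilon})$, the left side of (16) is $O(mN^{-2\epsilon})$ by (7). A sufficiently large fixed power of $100m$ is then a valid choice of $N$, and the reduction is polynomial. This proves (i).

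If $\gamma=O(\zeta/\log^4(1+\zeta))$, take $N=2^{\lceil m^{4/5}\rceil}$. The left side of (16) is $O(m^{-11/5})$, so (16) holds for large $m$. The running time is $2^{O(m^{4/5})}$. This proves (ii).

*Part (iii).* We need a different block. Fix rationals $K>1$ and $0<\tau\le1$, and a rational point $z_*=(x_*,r_*)$ on the upper unit semicircle with $x_*<0$. Choose them so that $e^{\pm2\tau}$ and the eigenvalues of $M(0,K^{\pm1})$ and $P(z_*)$ lie in $(\kappa_0^{-1/2},\kappa_0^{1/2})$. Put $R=\log K$ and $\chi=R\coth R>1$. Constants below depend only on these choices.

Let $g(c,u,p)$ be the squared distance from $P(z_*)$ to the mean of $M(c,K),M(c,1/K),I$ with weights $u,p,1-u-p$. By the implicit function theorem, $g$ is smooth on the compact set where $|c|\le1$, $u,p\ge0$ and $u+p\le1$.

At $c=0$ the mean is $e^sP(0,e^s)$ with $s=R(u-p)$. By (8), $\cosh\rho((0,e^s),z_*)=\cosh(s)/r_*$. With $g_*=d^2(I,P(z_*))$, we get
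$$g(0,u,p)\ge g_*+2R^2(u-p)^2,\qquad g(0,p,p)=g_*.\tag{17}$$

Next let $u=p$. The coordinate $s$ of the mean is then zero for all $c$. Let $(x(c),r(c))$ be its hyperbolic coordinate. Reflection in the vertical axis shows that $r'(0)=0$. By (10), horizontal stationarity reads
$$\sum_iw_i\frac{\rho_i}{r_i\sinh\rho_i}(x-x_i)=0,$$
where $\rho/\sinh\rho$ equals $1$ at $\rho=0$. As $c\to0$, the first two coefficients sum to $2\chi p$ in the limit, and the third tends to $1-2p$. Thus $x'(0)=2\chi p/(1+2(\chi-1)p)$. Since $x_*<0$, the distance to $z_*$ has positive $x$-derivative at $o$. Hence, for a constant $c_1>0$,
$$\partial_cg(0,p,p)=\varphi(p):=\frac{c_1p}{1+2(\chi-1)p}.$$

On $[0,1]$ the function $\varphi$ is Lipschitz, with $\varphi(0)=0$ and $\varphi''\le-c_0$ for some $c_0>0$. Integrating twice gives
$$\varphi(p)+\varphi(p')\ge\varphi(p+p')+c_0pp'\qquad(p,p'\ge0,\ p+p'\le1).\tag{18}$$
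Comparison with the point where both weights equal $(u+p)/2$ shows that $\partial_cg(0,u,p)=\varphi(p)+O(|u-p|)$. Expand $g$ in $c$, and absorb the term $O(c|u-p|)$ into the square in (17). For $0\le c\le1$ we obtain
$$g(c,u,p)\ge g_*+c\varphi(p)-Cc^2,\qquad g(c,p,p)\le g_*+c\varphi(p)+Cc^2.\tag{19}$$

For each variable $j$ and each $i\in\{0,1\}$, use two anchors with weights $u_{ji}$ and $p_{ji}$. In block $(j,i)$ they equal $M(c,K)$ and $M(c,1/K)$, the other anchors equal $I$, and the target equals $P(z_*)$. Add the scalar blocks with $\omega=1+\tau/m$, and take $c=m^{-5}$. The instance has polynomial size, and $\kappa\le\kappa_0$ for large $m$.

Put $L_0=2mg_*+cm\,\varphi(1/(2m))$. If $(\sigma_j)$ is a satisfying assignment, take $u_{j\sigma_j}=p_{j\sigma_j}=1/(2m)$ and set the other weights to zero. By (19),
$$\min L\le L_0+2Cmc^2.$$
For arbitrary $w$, combine (18), (19), the bound $|p_{j0}+p_{j1}-1/(2m)|\le\Lambda/(2m)$, and $\log\omega\ge\tau/(2m)$. This gives
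$$\begin{aligned}L(w)-L_0&\ge c_0c\sum_jp_{j0}p_{j1}+\frac{\tau^2\Lambda^2}{4m^2}-C'c\Lambda-2Cmc^2\\&\ge c_0c\sum_jp_{j0}p_{j1}+\frac{\tau^2\Lambda^2}{8m^2}-C''m^2c^2.\end{aligned}$$
On a satisfiable instance, any $w$ with $L(w)\le\min L+m^{-8}$ therefore has $\Lambda(w)=O(m^{-3})$ and $p_{j0}p_{j1}=O(m^{-3})$. In particular, $2m\min\{p_{j0},p_{j1}\}=O(m^{-1/2})$, so (15) holds for large $m$. Instances with bounded $m$ are solved by enumeration. ∎
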